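\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\sK}{\mathsf K}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Learning Generalized Linear Causal Networks\\ from Marginals and Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

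\begin{abstract}
We ask whether a causal network can be learned when the data holders release only the distribution of each variable and a covariance matrix. The network is a directed acyclic graph with canonical generalized linear conditionals from known one-parameter families. For continuous, Poisson and negative binomial families, we show that these summaries determine the graph and all coefficients, at every parameter value with finite second moments. Uniqueness holds even among causal models that have the same families but arbitrary nonlinear effects and hidden variables. When all nodes share a bounded family, the summaries determine every network if and only if the family has infinite support. For bounded families with infinite support we also give a one-round distributed algorithm, in which each machine sends its sample size and $p(p+3)/2$ sums. If in-degrees and coefficients are bounded and edge weights stay away from zero, it recovers a graph with $p$ nodes and depth $L$ from $e^{O(L)}\log p$ observations, however they are split. For sufficiently weak edges, $O(\log p)$ observations suffice at any depth. With strong edges, the summaries may have to be exponentially accurate: we construct different graphs with identical marginals whose covariances differ by $e^{-\Omega(L)}$.
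\end{abstract}

\section{Introduction}

A causal network describes how each of the variables $X_1,\dots,X_p$ is generated from its parents $\PA_j$ in a directed acyclic graph (DAG). In the \emph{generalized linear DAG} (GLDAG) of \citet{YAZ22}, every such mechanism is a generalized linear model with canonical link. Writing $x=[1,X_1,\dots,X_p]$, the joint density with respect to a product of base measures is
\begin{equation}\label{eq:density}
\prod_{j=1}^p\exp\big\{X_j\,\beta_j^\top x-b_j(\beta_j^\top x)\big\}.
\end{equation}
Counts, positive measurements and proportions can thus appear in one graph.

Our interest is in data held by several parties who cannot share individual records. \citet{YAZ22} treat this setting by simulated annealing over topological sorts, scoring each proposed sort through several rounds of communication. For linear Gaussian networks no such exchange is needed, since the local means and second moments add up to a sufficient statistic \citep{NZ22}. For other families, the terms $b_j(\beta_j^\top x)$ in~\eqref{eq:density} involve all the parents of a node at once. Exact summaries of the likelihood then call for multiway tables, and approximate ones for mixed moments of growing order \citep{HAB17}. What data holders commonly release is much less: a histogram for each variable and a correlation matrix. Does this already determine the network?

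Existing identifiability results for non-Gaussian families use more than this. Proposition~1 of \citet{YAZ22} starts from the joint density, and the results of \citet{BC25}, \citet{MM26} and \citet{SPP26} for related exponential-family models also concern the joint law. Overdispersion methods \citep{PR18} use conditional moments given sets of candidate parents. The finite-sample theory of \citet{DLA26} concerns a penalized likelihood computed from individual observations. Identification from covariances is known for linear Gaussian models with equal error variances \citep{PB14}.

In this paper, we show that the univariate marginals and the covariance matrix determine a GLDAG whenever its second moments are finite and its families have identifiable mixtures (Theorem~\ref{thm:ident}, Section~\ref{sec:model}). This covers any combination of known continuous, Poisson and negative binomial families. No faithfulness, sparsity or genericity is assumed, and the competing model may have nonlinear effects and hidden confounders. We also prove a converse. For every bounded family, and any finite list of marginal moments, some edge can be reversed without changing these moments or the covariances (Theorem~\ref{thm:finite}). Consequently, a bounded family has the identification property exactly when its support is infinite. To our knowledge, neither statement was known.

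Our second contribution concerns the accuracy that the summaries must have. For a bounded family with infinite support, bounded in-degrees and coefficients, and edge weights away from zero, one round of communication recovers a graph of depth $L$ from $e^{O(L)}\log p$ observations in total (Theorem~\ref{thm:upper}, Section~\ref{sec:upper}). The dependence on $L$ disappears when the edges are weak enough. Unlike the convergence theorem of \citet{YAZ22}, this result puts no condition on the local sample sizes. When strong edges are allowed, every method based on approximate covariances needs accuracy $e^{-\Omega(L)}$ in the worst case, even if it knows the marginals exactly (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}).

Several ingredients come from earlier work. Fitting conditionals one at a time to first and second moments, in a given order, appears in the conditional maximum entropy models of \citet{JSS09}. It also appears in the binary sampler of \citet{S11}, who evaluates the required expectations by simulation. \citet{RKGA21} build a causal order from Bregman scores, assuming that the conditional Bregman information is equal across nodes. Identifiability of mixtures goes back to \citet{T61}, and their overdispersion is studied by \citet{S80}. The observation behind our results is that the marginal law of a node reveals the loss of its \emph{true} regression before its parents are known. This gives each node its own benchmark, which moment matching reaches only when no parent is missing.

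Section~\ref{sec:model} introduces the models and states the identifiability results. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the supplementary material at the end.

\section{Generalized linear DAG models and their summaries}\label{sec:model}

The \emph{family} of node $j\in[p]$ is given by a known $\sigma$-finite measure $\nu_j$ on $\R$ that is not concentrated at one point. Put
\[
b_j(\theta)=\log\int e^{\theta y}\nu_j(dy),\qquad f_{j,\theta}(dy)=e^{\theta y-b_j(\theta)}\nu_j(dy),\qquad\theta\in\Theta_j,
\]
where $\Theta_j$, the interior of the domain of $b_j$, is nonempty. The law $f_{j,\theta}$ has mean $b_j'(\theta)$ and variance $b_j''(\theta)>0$. We drop the index $j$ when only one family is involved.

Let $\beta\in\R^{(p+1)\times p}$ have columns $\beta_j=[\beta_{0j},\dots,\beta_{pj}]$, and suppose that the graph $\cG_\beta$ with parent sets $\PA_j=\{i\in[p]:\beta_{ij}\ne0\}$ is acyclic. The GLDAG $P_\beta$ draws $X_j$ from $f_{j,\beta_j^\top x}$ along a topological sort. It is required that $\beta_j^\top x\in\Theta_j$ almost surely. A set of nodes is \emph{ancestral} if it contains the parents of its members. We compare $P_\beta$ with a much larger class of models.

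\begin{definition}\label{def:causal}
A \emph{causal model with families $(\nu_j)$} consists of a random vector $X$, a total order $\prec$ on $[p]$ and $\sigma$-fields $\cF_1,\dots,\cF_p$ with two properties. If $i\prec j$, then $\cF_i\subset\cF_j$ and $X_i$ is $\cF_j$-measurable. Given $\cF_j$, the variable $X_j$ has law $f_{j,\theta_j}$ for some $\cF_j$-measurable $\theta_j\in\Theta_j$.
\end{definition}

Here the natural parameter $\theta_j$ may be any function of earlier variables, observed or hidden. A family has \emph{identifiable mixtures} if $\int f_\theta\,G(d\theta)$ determines the probability measure $G$ on $\Theta$. This holds for all families with a Lebesgue density, for the Poisson family, and for the negative binomial family of known size (Lemma~\ref{lem:mix}).

A family is \emph{bounded} if its support is bounded. We then normalize $\nu$ to be a probability measure whose support has minimum $0$ and maximum $1$, so that $\Theta=\R$, $0<b'<1$ and $b''\le1/4$.

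\begin{theorem}\label{thm:ident}
Let $P_\beta$ be a GLDAG with finite second moments. Let $P$ be a causal model with the same families, the same univariate marginals and the same covariance matrix. Assume that for each $j$, either
\begin{itemize}
\item[(i)] family $j$ has identifiable mixtures, or
\item[(ii)] family $j$ is bounded with infinite support, and the natural parameter of $X_j$ is bounded under both models.
\end{itemize}
Then $\theta_j=\beta_j^\top x$ holds $P$-almost surely for every $j$, and $X$ has law $P_\beta$ under $P$. In particular, if $P$ is a GLDAG $P_\gamma$, then $\gamma=\beta$.
\end{theorem}

Thus, if the population summaries fit a GLDAG, they cannot also be explained by another graph, by nonlinear effects or by confounding within the same families. To see the reason, define
\[
h_j(\theta)=\theta b_j'(\theta)-b_j(\theta),\qquad D_j(\eta,\theta)=b_j(\eta)-b_j(\theta)-b_j'(\theta)(\eta-\theta).
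\]
The Bregman divergence $D_j$ is positive unless $\eta=\theta$. If $\gamma^\top x$ involves only non-descendants of $j$, then
\begin{equation}\label{eq:key}
\E D_j(\gamma^\top x,\theta_j)=\E b_j(\gamma^\top x)-\gamma^\top\E[xX_j]+\E h_j(\theta_j).
\end{equation}
The first term on the right can be computed from the part of the network already reconstructed. The second comes from the means and covariances. The third depends only on the law of $\theta_j$, which is the mixing law in the marginal of $X_j$. So the error of a candidate predictor can be evaluated without access to its joint law with the response.

\begin{remark}
For some families, $h(\theta)$ equals $\int T\,df_\theta$ up to a constant. One can take $T(y)=y^2/2$ for the unit-variance Gaussian, $T(y)=-k\log y$ for the gamma family of shape $k$, and $T(y)=1/(2y)$ for the inverse Gaussian of unit shape. Among GLDAGs with these families and finite second moments, the same proof identifies $\beta$ from the $p(p+3)/2$ numbers $\E X_j$, $\E X_iX_j$ $(i<j)$ and $\E T(X_j)$. A complete DAG has $p(p+1)/2$ parameters.
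\end{remark}

For bounded families, finitely many moments are usually enough, but never for all networks.

\begin{theorem}\label{thm:finite}
\begin{itemize}
\item[(a)] Suppose each family is bounded and has at least three support points. For every DAG $\cG$ and Lebesgue-almost every $\beta$ with graph $\cG$, no other GLDAG with these families has the mean and covariance matrix of $P_\beta$.
\item[(b)] Let all nodes share a bounded family, and let $g_1,\dots,g_k$ be Lipschitz functions on $[0,1]$. For some $p$ there are two GLDAGs that orient an edge in opposite directions, yet have the same mean, the same covariance matrix and the same values of $\E g_l(X_j)$ for all $l$ and $j$.
\end{itemize}
\end{theorem}

On a finite support, finitely many Lipschitz functions determine a marginal law. Theorem~\ref{thm:finite}(b) and case (ii) of Theorem~\ref{thm:ident} therefore give the following.

\begin{corollary}
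Let all nodes share a bounded family. The univariate marginals and the covariance matrix determine the graph of every GLDAG, for every $p$, if and only if the support of the family is infinite.
\end{corollary}

\section{One-round DAG learning}\label{sec:algo}

We now turn~\eqref{eq:key} into an algorithm. All nodes share a bounded family with infinite support. For $0<a\le1$, let $\cB(W,w,a,d,L)$ be the set of GLDAG parameters such that, for all $j$,
\[
\|\beta_j\|_1\le W,\qquad\sum_{i\ge1}|\beta_{ij}|\le w,\qquad|\PA_j|\le d,\qquad|\beta_{ij}|\ge a\quad(i\in\PA_j),
\]
and no directed path has more than $L$ nodes. The algorithm is given $W$, $a$ and $d$. Set
\[
R=W+1,\qquad\kappa=\min_{|\theta|\le R}b''(\theta),\qquad\Lambda=\frac4\kappa\,(1+\kappa^{-1/2})^{4d},\qquad\Delta=\frac{a^2}{2\Lambda}.
\]

\subsection{Local summaries}

Choose a polynomial $T$ such that
\begin{equation}\label{eq:T}
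\sup_{|\theta|\le W}\Big|\int T\,df_\theta-h(\theta)\Big|\le\Delta/8,
\end{equation}
and a number $B\ge1$ that bounds its oscillation on $[0,1]$. Such a polynomial exists by Lemma~\ref{lem:mix}(c). It depends only on $\nu,W,a,d$.

Each local machine reports its sample size and its sums of $X_j$, $X_iX_j$ $(i<j)$ and $T(X_j)$. With $X_0=1$, the central machine forms the pooled averages $\wh M_{ij}=\wh M_{ji}$ of $X_iX_j$ and $\wh t_j$ of $T(X_j)$. There is no further communication.

\subsection{Sequential fitting}

The central machine maintains a set $S$ of nodes and a fitted GLDAG on $S$, with expectation $\wh\E$. For $j\notin S$ and $U\subset S$, it uses the score
\begin{equation}\label{eq:score}
\wh q(j,U)=\min_\gamma\wh Q_j(\gamma),\qquad\wh Q_j(\gamma)=\wh\E\,b(\gamma^\top x)-\sum_i\gamma_i\wh M_{ij}+\wh t_j,
\end{equation}
where $\gamma$ is supported on $\{0\}\cup U$ and $\|\gamma\|_1\le R$. Algorithm~\ref{algo} adds a node once its score is close to zero.

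\begin{algorithm}[h]
\caption{Sequential fitting from summaries.}\label{algo}
\textbf{Input:} $\wh M$, $\wh t$, $W$, $a$, $d$.\qquad\textbf{Output:} $\wh\beta$.
\begin{algorithmic}[1]
\State $S\gets\emptyset$.
\While{$S\ne[p]$}
\State Among the pairs $j\notin S$, $U\subset S$ with $|U|\le d$ and $\wh q(j,U)\le\Delta/2$, take one with $|U|$ smallest. Report failure if there is none.
\State Let $\wh\beta_j$ be the minimizer in~\eqref{eq:score}, and add $j$ to $S$ with coefficients $\wh\beta_j$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Adding a node leaves the fitted law of the earlier nodes unchanged. Hence at most $p^{d+1}$ convex programs are solved, each in at most $d+1$ variables. The expectations $\wh\E$ involve no data and can be approximated by simulating the fitted network. Our analysis treats these central computations as exact.

\section{Theoretical guarantees}\label{sec:theory}

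\subsection{Recovery of the graph and coefficients}\label{sec:upper}

Call the summaries \emph{$\eps$-accurate} if $|\wh M_{ij}-\E X_iX_j|\le\eps$ and $|\wh t_j-\E T(X_j)|\le B\eps$ for all $0\le i<j\le p$.

\begin{theorem}\label{thm:upper}
Let all nodes share a bounded family with infinite support, and let $\beta\in\cB(W,w,a,d,L)$. Define
\[
\Gamma=2\Lambda\sum_{k=0}^{L-1}(\Lambda w)^k,\qquad\eps_0=\frac{\Delta}{10\max\{R\Gamma,B\}}.
\]
If the summaries are $\eps$-accurate with $\eps\le\eps_0$, then Algorithm~\ref{algo} returns $\wh\beta$ with
\[
\cG_{\wh\beta}=\cG_\beta\qquad\text{and}\qquad\max_j\|\wh\beta_j-\beta_j\|_1\le\Gamma\eps.
\]
Given $n\ge\log(4p^2/\alpha)/(2\eps_0^2)$ i.i.d.\ observations, split among any number of machines, this holds with probability at least $1-\alpha$ for $\eps=\sqrt{\log(4p^2/\alpha)/(2n)}$.
\end{theorem}

Since $\Gamma\le2\Lambda(1+\Lambda w)^{L-1}$, a sample of size $e^{O(L)}\log(p/\alpha)$ suffices when $\nu,W,w,a,d$ are fixed. If $w\le1/(2\Lambda)$, then $\Gamma\le4\Lambda$ and $O(\log(p/\alpha))$ observations suffice at every depth. Out-degrees are unrestricted, and no likelihood gap between orderings is assumed. The probability statement uses only a union bound, so each average may come from a different sample of size $n$. It is therefore not necessary that any party ever records three variables together.

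\subsection{The cost of depth}\label{sec:lower}

Algorithm~\ref{algo} fits each node against a reconstruction of its ancestors, so errors can compound. The next theorem shows that this is a property of the summaries themselves.

\begin{theorem}\label{thm:lower}
Let all nodes share a bounded family with at least three support points. There are positive constants $W,a,d,C,c$, depending only on the family, with the following property. For every $L\ge5$, there are $\beta,\gamma\in\cB(W,W,a,d,L)$ on $p\le CL$ nodes such that $\cG_\beta\ne\cG_\gamma$, all univariate marginals of $P_\beta$ and $P_\gamma$ coincide, and
\[
\max_{i,j}\big|\Cov_\beta(X_i,X_j)-\Cov_\gamma(X_i,X_j)\big|\le Ce^{-cL}.
\]
\end{theorem}

Suppose the support is infinite. On this class, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the largest error in the summaries under which recovery can be guaranteed is $e^{-\Theta(L)}$. The construction is a chain in which all means can be held fixed after a small disturbance, but only by exponentially growing changes of the intercepts. In the language of control theory, the chain is not minimum phase. We let a source node supply these changes, so that it has a substantial effect which its covariances barely register.

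\section{Discussion}\label{sec:disc}

We have shown that, for known families with identifiable mixtures and finite second moments, the marginals and covariances carry all the population information about a GLDAG. For the bounded networks of Theorem~\ref{thm:upper}, this information can be extracted stably in one round if the graph is shallow or its edges are weak. For deep networks with strong edges, the extraction can be exponentially unstable.

Theorem~\ref{thm:lower} concerns worst-case errors in these summaries. It is not a sample-size lower bound for methods that see individual records or exchange other messages. Our constants are not optimized: $\Lambda$ is exponential in $d$, and we have not quantified $B$. Finite-sample bounds for unbounded families remain open. We also do not know whether complete two-way tables determine every GLDAG whose family has a finite support of three or more points.

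\appendix
\section{Supplementary material: proofs}

\subsection{Two lemmas on exponential families}

\begin{lemma}\label{lem:mix}
\begin{itemize}
\item[(a)] A family has identifiable mixtures if its support has an accumulation point in the interior of its convex hull, or if it is Poisson or negative binomial.
\item[(b)] Let $\nu$ be bounded with infinite support. If $\sigma$ is a compactly supported finite signed measure with $\int f_\theta\,\sigma(d\theta)=0$, then $\sigma=0$.
\item[(c)] For such $\nu$, the functions $\theta\mapsto\int T\,df_\theta$, with $T$ a polynomial, are dense in $C[-W,W]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $\nu$-density of a mixture is the Laplace transform $y\mapsto\int e^{\theta y}e^{-b(\theta)}G(d\theta)$. It is convex and finite $\nu$-almost everywhere, hence finite and analytic in the interior of the convex hull of the support. Two such transforms that agree $\nu$-almost everywhere agree at all interior support points. By the identity theorem they agree on an interval, so the mixing laws coincide. For the Poisson family, the generating function of the mixture gives the Laplace transform of the law of $e^\theta$ on an interval. For the negative binomial family, $e^\theta\in(0,1)$, and the density at $y=0,1,\dots$ gives all moments of $e^\theta$ under the finite measure $e^{-b}G$.

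(b) The transform of $e^{-b}\sigma$ is entire and vanishes on an infinite bounded set.

(c) If $\sigma$ annihilates all these functions, the signed measure $\int f_\theta\,\sigma(d\theta)$ on $[0,1]$ has zero moments, so it vanishes. Apply (b) and the Hahn--Banach theorem.
\end{proof}

For a bounded family and a Lipschitz function $g$, define $G_g$ on $(0,1)$ by $G_g(b'(\theta))=\int g\,df_\theta$. Put
\[
\psi_g(\theta)=G_g'(b'(\theta))=\Cov(g(Y),Y)/b''(\theta),\qquad Y\sim f_\theta.
\]

\begin{lemma}\label{lem:convex}
The function $\psi_g$ is bounded and analytic. It is constant only if $g$ is affine $\nu$-almost everywhere. If $\nu$ has at least three support points and $g(y)=y^2$, then $G_g''>0$.
\end{lemma}

\begin{proof}
For an independent copy $Y'$ of $Y$, we have $2\Cov(g(Y),Y)=\E(g(Y)-g(Y'))(Y-Y')$. So $|\psi_g|$ is at most the Lipschitz constant of $g$. Analyticity is clear. If $\psi_g$ is constant, then $g$ minus an affine function integrates to zero under every $f_\theta$, and so vanishes by uniqueness of Laplace transforms. Finally, with $\mu=b'(\theta)$, differentiation gives $G_g''(\mu)=\E[g(Y)q(Y)]/b''(\theta)^2$, where
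\[
q(y)=(y-\mu)^2-\frac{b'''(\theta)}{b''(\theta)}(y-\mu)-b''(\theta).
\]
This polynomial is orthogonal to $1$ and $y$. Hence $\E[Y^2q(Y)]=\E q(Y)^2$, which is positive if there are three support points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

We use the following fact twice. If $X_k$ is the $\prec$-last variable with a nonzero coefficient in $v^\top x$, then $v^\top x$ is not almost surely equal to an $\cF_k$-measurable variable. This is because $X_k$ is nondegenerate given $\cF_k$.

By (i), or by (ii) and Lemma~\ref{lem:mix}(b), the law of $\theta_j$ under $P$ is the law of $\beta_j^\top x$ under $P_\beta$. In particular $\theta_j\in L^2$. Also $b_j'(\theta_j)=\E[X_j\mid\cF_j]\in L^2$. For fixed $\theta_0\in\Theta_j$, convexity gives
\[
b_j'(\theta_0)(\theta-\theta_0)\le b_j(\theta)-b_j(\theta_0)\le b_j'(\theta)(\theta-\theta_0).
\]
So $b_j(\theta_j)$ and $h_j(\theta_j)$ are integrable.

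Relabel the nodes so that $1,\dots,p$ is a topological sort of $\cG_\beta$. It need not agree with $\prec$. Suppose inductively that $\theta_i=\beta_i^\top x$ holds $P$-almost surely for all $i\in S=[j-1]$. By the fact above, the $\cG_\beta$-parents of each $i\in S$ precede $i$ in $\prec$. Thus the law of $X_i$ given $\cF_i$ is $f_{i,\beta_i^\top x}$, and it depends only on $\prec$-earlier members of $S$.

Composing these conditional laws in the order $\prec$ has two consequences. First, $X_S$ has the same law under $P$ and $P_\beta$. Second, given $\cF_j$ and $X_j$, the law of the members of $S$ after $j$ depends only on the members of $S$ before $j$. So $X_S$ and $X_j$ are conditionally independent given $\cF_j$.

Let $\eta=\beta_j^\top x$, an affine function of $X_S$. The conditional independence gives $\E_P[\eta X_j]=\E_P[\eta b_j'(\theta_j)]$. Therefore
\[
\E_PD_j(\eta,\theta_j)=\E_Pb_j(\eta)-\E_P[\eta X_j]+\E_Ph_j(\theta_j).
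\]
The three terms on the right are determined by the law of $X_S$, the first two moments of $X$, and the law of $\theta_j$, respectively. Each has the same value under $P_\beta$, where their combination is zero. Hence $\theta_j=\eta$ almost surely, which completes the induction.

The first consequence above, applied to $S=[p]$, shows that $X$ has law $P_\beta$. If $P=P_\gamma$, then $(\gamma_j-\beta_j)^\top x=0$ almost surely, and the initial fact gives $\gamma_j=\beta_j$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}(a)}

Let $\beta$ range over the linear space of coefficients supported on the intercepts and the edges of $\cG$. For $j\notin S$, consider
\[
\E_\beta[b_j(v^\top x)-X_jv^\top x]
\]
over $v$ supported on $\{0\}\cup S$. We only need sets $S$ that are ancestral in $\cG$. By~\eqref{eq:key}, the loss is then $\E_\beta D_j(v^\top x,\beta_j^\top x)$ up to a constant. The matrix $\E_\beta xx^\top$ is nonsingular, and $D_j(\eta,\theta)$ grows at least linearly in $|\eta|$, uniformly for bounded $\theta$. So the loss is coercive with positive definite Hessian. Its minimizer $v_{S,j}(\beta)$ is real analytic in $\beta$ by the implicit function theorem, and so is
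\[
\Xi_{S,j}(\beta)=\E_\beta X_j^2-\E_\beta\int y^2f_{j,\,v_{S,j}(\beta)^\top x}(dy).
\]

Suppose $j$ has a parent $i\notin S$ in $\cG$. Evaluate $\Xi_{S,j}$ at a point where $\beta_{ij}$ is the only nonzero edge weight. There $X_j$ is independent of $X_S$, so the fitted predictor is constant and matches $\E X_j$. With $g(y)=y^2$ and $\mu=b_j'(\beta_{0j}+\beta_{ij}X_i)$, Lemma~\ref{lem:convex} gives $\Xi_{S,j}=\E G_g(\mu)-G_g(\E\mu)>0$. Hence, outside a null set, $\Xi_{S,j}(\beta)\ne0$ for all such pairs $(S,j)$.

Take $\beta$ with graph $\cG$ outside this null set, and let $P_\gamma$ have the same first two moments. We proceed along a topological sort of $\cG_\gamma$. Suppose $\gamma_i=\beta_i$ on an initial segment $S$, and let $j$ be the next node. Then $S$ is ancestral in both graphs, and $X_S$ has the same law in both models. The loss above is thus the same in both models, so $\gamma_j=v_{S,j}(\beta)$. Equality of $\E X_j^2$ gives $\Xi_{S,j}(\beta)=0$. Hence $S$ contains the parents of $j$ in $\cG$, and so $v_{S,j}(\beta)=\beta_j$. \qed

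\subsection{Proof of Theorem~\ref{thm:finite}(b)}

We construct a GLDAG on a set $S$ and two more nodes $X\to X'$ such that
\begin{equation}\label{eq:twins}
\E[(X'-X)x_S]=0,\qquad\E[g(X')-g(X)]=0.
\end{equation}
Here $x_S=[1,X_S]$, and $g$ is the vector of the given functions together with $y^2$. Exchanging the labels of $X$ and $X'$ then proves the claim.

For a two-point support, take $S=\emptyset$ and choose the intercept of $X'$ to equalize the means. Now assume at least three support points. After discarding redundant functions, we may suppose that $g=(g_1,\dots,g_k)$ with $k\ge1$, and that $1,y,g_1,\dots,g_k$ are linearly independent in $L^2(\nu)$. Fix $\tau\in(0,1)$ with $\nu\{\tau\}=0$.

\emph{Step 1: designs with two bits.} Let $Y=(Y_1,Y_2)$ be independent bits with success probability $\nu(\tau,1]$, and let $\omega$ be their joint law. For affine functions $\eta,\zeta$ on $\{0,1\}^2$, draw $X\sim f_{\eta(Y)}$ and then $X'\sim f_{\zeta(Y)+\eps X}$. For small $\eps$, the implicit function theorem gives a unique $\zeta=\zeta_\eps$ near $\eta$, smooth in $\eps$, for which $X'-X$ is orthogonal to $1,Y_1,Y_2$. If $\eta$ is constant, so is $\zeta_\eps$. Put
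\[
z(\eta,\eps)=\E[g(X')-g(X)]\in\R^k.
\]
We claim that for each unit vector $c\in\R^k$ there are $\eta$ and $\eps_1>0$ such that $\tilde c^\top z(\eta,\eps)<0$ for all $\eps\in(-\eps_1,0)$ and all $\tilde c$ in a neighborhood of $c$. Write $G=G_{c^\top g}$ and $\psi=\psi_{c^\top g}$.

If $G''(b'(\theta))<0$ for some $\theta$, take $\eta\equiv\theta$. The conditional mean $b'(\zeta_\eps+\eps X)$ has expectation $b'(\theta)$ and variance $\eps^2b''(\theta)^3+O(|\eps|^3)$. Thus
\[
z_l(\eta,\eps)=\tfrac12\eps^2b''(\theta)^3G_{g_l}''(b'(\theta))+O(|\eps|^3),
\]
and the claim follows.

Otherwise $\psi$ is nondecreasing. By Lemma~\ref{lem:convex} it is then bounded and strictly increasing. The derivative of $\E[X'\mid Y]$ at $\eps=0$ is $\phi=b''(\eta)(\dot\zeta+b'(\eta))$, where $\dot\zeta$ is affine. The orthogonality conditions force $\omega\phi$ to be a multiple of $\chi(y)=(-1)^{y_1+y_2}$. The multiple is determined by $\sum_y\chi(y)\dot\zeta(y)=0$. Writing $I(u)=\sum_y\chi(y)u(\eta(y))$, we obtain
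\[
\frac{d}{d\eps}c^\top z(\eta,\eps)\Big|_{\eps=0}=\sum_y\omega(y)\phi(y)\psi(\eta(y))=\frac{I(b')\,I(\psi)}{\sum_y\{\omega(y)b''(\eta(y))\}^{-1}}.
\]
Take $\eta(y)=y_1-sy_2$. For a bounded, strictly increasing $u$, we have $I(u)\to u(0)-u(1)<0$ as $s\to\infty$. So the derivative is positive for large $s$. Since $z(\eta,0)=0$, the claim follows again.

By compactness of the sphere, there are $\eta_1,\dots,\eta_M$ and one $\eps<0$ such that every unit vector has a negative inner product with some $z_r=z(\eta_r,\eps)$. Thus $0$ is in the interior of the convex hull of $z_1,\dots,z_M$. Add the design $\eta_0\equiv0$, with $\eps$ small enough for it too. There are strictly positive probabilities $q_0^*,\dots,q_M^*$ with $\sum_rq_r^*z_r=0$. Moreover, the map $q\mapsto\sum_rq_rz_r$ on the simplex has surjective derivative.

\emph{Step 2: mixing the designs in one network.} For $r\in[M]$ and $l=1,2$, take source nodes $U_r\sim f_{\alpha_r}$ and $V_{rl}\sim\nu$. Take also nodes $Z_r$ and $Y_{rl}$ with natural parameters
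\[
t\Big(U_r-\tau-\sum_{i<r}Z_i\Big)\qquad\text{and}\qquad t(V_{rl}-\tau+Z_r-1).
\]
These nodes form $S$. As $t\to\infty$, their joint law converges weakly. In the limit, $Z_r$ indicates that $r$ is the first index with $U_r>\tau$, and $Y_{rl}=Z_r\mathbf 1\{V_{rl}>\tau\}$. We work in this limit until Step 3.

Say that regime $r$ occurs if $Z_r=1$, and regime $0$ if all $Z_r$ vanish. The vector $q(\alpha)$ of regime probabilities is a diffeomorphism from $\R^M$ onto the open simplex, because $f_{\alpha_r}(\tau,1]$ increases from $0$ to $1$ with positive derivative. Choose $\alpha^*$ with $q(\alpha^*)=q^*$.

In regime $r\ge1$, the pair $(Y_{r1},Y_{r2})$ has law $\omega$, and all other $Y$'s vanish. So there are affine functions $\eta^*$ and $\zeta^*$ of the bits $(Z,Y)$ that reduce, in each regime, to the corresponding $\eta_r$ and $\zeta_\eps$ of Step 1. Give $X$ the natural parameter $\eta^*$, and give $X'$ the natural parameter $\zeta+\eps X$, where $\zeta$ is a free affine function of $X_S$. Let $\Psi_\infty(\alpha,\zeta)$ be the pair of left-hand sides in~\eqref{eq:twins}.

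At $\zeta=\zeta^*$, the conditional mean $\E[X'-X\mid X_S]$ is a function of the bits, and by Step 1 it is orthogonal to their affine functions. The conditional mean of each source given the bits is itself affine in the bits. Indeed, for $U_r$ it depends only on the regime, and for $V_{rl}$ it is a combination of $1$, $Z_r$ and $Y_{rl}$. Hence, for every $\alpha$,
\begin{equation}\label{eq:Psi}
\Psi_\infty(\alpha,\zeta^*)=\Big(0,\ \sum_rq_r(\alpha)z_r\Big).
\end{equation}

The derivative of the first component in $\zeta$ is $\E[b''(\zeta^*+\eps X)x_Sx_S^\top]$. It is nonsingular, because the coordinates of $x_S$ satisfy no linear relation. To see this, condition on the side of $\tau$ on which each source falls. The bits are then fixed and the sources remain independent. On at least one side of $\tau$ a source is nondegenerate, so it has coefficient zero in any relation. Running through the regimes and the values of their two bits eliminates the other coefficients. Together with~\eqref{eq:Psi}, this shows that $\Psi_\infty$ vanishes at $(\alpha^*,\zeta^*)$ and has surjective derivative there.

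\emph{Step 3: finite weights.} Let $\Psi_t$ be the same map for finite $t$. Weak convergence gives $\Psi_t\to\Psi_\infty$ pointwise. All variables lie in $[0,1]$, so the derivatives of $\Psi_t$ in $(\alpha,\zeta)$ are bounded uniformly in $t$, and the convergence is locally uniform. Restrict to an affine subspace through $(\alpha^*,\zeta^*)$ on which the derivative of $\Psi_\infty$ at that point is invertible. On a small ball in this subspace, $\Psi_\infty$ has nonzero Brouwer degree. Hence $\Psi_t$ has a zero for large $t$, which gives~\eqref{eq:twins}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:eig}
Consider a GLDAG with the given bounded family whose columns have $\ell_1$ norm at most $R$. If $v$ has at most $2d$ nonzero entries besides $v_0$, then $\kappa\,\E(v^\top x)^2\ge\|v\|_1^2/\Lambda$.
\end{lemma}

\begin{proof}
Let $N$ be the $L^2$ norm of $v^\top x$, and let $c=1+\kappa^{-1/2}$. The last variable $X_i$ of $v^\top x$ in a topological sort has conditional variance at least $\kappa$ given its predecessors. Hence $|v_i|\le(c-1)N$. Deleting this term leaves a function of norm at most $cN$. Repeating, the $l$th deleted coefficient is at most $(c-1)c^{l-1}N$ in absolute value, and $|v_0|\le c^{2d}N$. Thus $\|v\|_1\le2c^{2d}N$.
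\end{proof}

Couple the true variables $X_i$ with the fitted ones $\wh X_i$ by generating both from the same uniform variable through their conditional quantile functions. The laws $f_\theta$ are stochastically increasing. So coupled draws from $f_\theta$ and $f_{\theta'}$ have expected distance $|b'(\theta)-b'(\theta')|\le|\theta-\theta'|/4$. Put $e_i=\E|\wh X_i-X_i|$.

Let $\ell(i)$ be the largest number of nodes on a directed path ending at $i$. Define $\Gamma_0=0$ and $\Gamma_\ell=2\Lambda+\Lambda w\Gamma_{\ell-1}$, so that $\Gamma_L=\Gamma$. We show by induction that $S$ is ancestral, that each $i\in S$ has the correct parents, and that
\begin{equation}\label{eq:invariant}
\E\wh X_i=\wh M_{0i},\qquad\max\{e_i,\|\wh\beta_i-\beta_i\|_1\}\le\Gamma_{\ell(i)}\eps\qquad(i\in S).
\end{equation}

\emph{Selection.} Let $j\notin S$, let $\gamma$ be feasible in~\eqref{eq:score}, and put $Q_j(\gamma)=\E D(\gamma^\top x,\beta_j^\top x)$. Since $b$ is $1$-Lipschitz, \eqref{eq:key}, \eqref{eq:T} and~\eqref{eq:invariant} give
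\[
|\wh Q_j(\gamma)-Q_j(\gamma)|\le R\Gamma\eps+R\eps+B\eps+\Delta/8<\Delta/2.
\]
Lemma~\ref{lem:eig} gives $Q_j(\gamma)\ge\|\gamma-\beta_j\|_1^2/(2\Lambda)$. This is at least $\Delta$ if $U$ misses a parent of $j$, whereas $Q_j(\beta_j)=0$. So $(j,U)$ passes the test exactly when $\PA_j\subset U$. Some pair passes, and the selected pair has $U=\PA_j$.

\emph{Estimation.} For the selected node, let $e=\max_{i\in\PA_j}e_i$, with $e=0$ for a source. Put $\theta=\beta_j^\top x$ and $\tilde\theta=\beta_j^\top\wh x$. For $i\in\{0\}\cup\PA_j$, write
\begin{align*}
\wh X_ib'(\tilde\theta)-X_ib'(\theta)={}&(\wh X_i-X_i)b'(\beta_{0j})+(\wh X_i-X_i)\{b'(\tilde\theta)-b'(\beta_{0j})\}\\
&+X_i\{b'(\tilde\theta)-b'(\theta)\}.
\end{align*}
The expectations of the three terms are at most $\eps$, $we/4$ and $we/4$ in absolute value. The first bound uses the mean identity in~\eqref{eq:invariant}. As $\E X_ib'(\theta)=\E X_iX_j$, we get $\|\nabla\wh Q_j(\beta_j)\|_\infty\le2\eps+we/2$.

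Lemma~\ref{lem:eig} for the fitted network, and the optimality of $\wh\beta_j$, now give
\[
\frac{\|\wh\beta_j-\beta_j\|_1^2}{\Lambda}\le\big\langle\nabla\wh Q_j(\wh\beta_j)-\nabla\wh Q_j(\beta_j),\,\wh\beta_j-\beta_j\big\rangle\le(2\eps+we/2)\,\|\wh\beta_j-\beta_j\|_1.
\]
The coupling gives $e_j\le(we+\|\wh\beta_j-\beta_j\|_1)/4$. Since $\Lambda\ge1$, both errors are at most $2\Lambda\eps+\Lambda we\le\Gamma_{\ell(j)}\eps$.

This bound is smaller than $a\le1$. Hence no true edge receives weight zero, and the constraint $\|\gamma\|_1\le R$ is inactive. The first-order condition for the intercept gives $\E\wh X_j=\wh M_{0j}$, which completes the induction.

Finally, there are at most $2p^2$ averages. By Hoeffding's inequality they fail to be $\eps$-accurate with probability at most $4p^2e^{-2n\eps^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof $x$ denotes a point of $[0,1]$. We write $\delta[g]=\int g\,d\delta$, and signed measures carry the total variation norm.

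A \emph{block} maps an input node $X$ to an output node $X'$. It has eight types of intermediate node, with $m$ conditionally independent copies of each. A node of type $i\in[8]$ has natural parameter $\alpha_i+\tau_iX+v_i$, and $\bar Y_i$ denotes the average of these $m$ nodes. The output has natural parameter $X+\sum_ic_i\bar Y_i+v_0$. The vector $v\in[-1,1]^9$ shifts the intercepts.

Let $\sK_v$ be the Markov kernel from $X$ to $X'$. For a fixed block, $\sK_v(x,\cdot)\ge c_0\nu$ for some $c_0\in(0,1)$. So $\sK_v$ contracts signed measures of mass zero by the factor $1-c_0$. Let $\sK=\sK_0$, let $\pi$ be its stationary law, and put
\[
\phi_i(x)=b'(\alpha_i+\tau_ix),\qquad V_i=\pi[b''(\alpha_i+\tau_i\,\cdot)],\qquad N_i=\pi\,\partial_{v_i}\sK_v\big|_{v=0}.
\]
Let $\cE$ be the Banach space of finite signed measures on $[0,1]$ with $\delta[1]=\delta[x]=0$. For $\delta\in\cE$ define $\xi_i(\delta)=-\delta[\phi_i]/V_i$ for $i\in[8]$, and choose $\xi_0(\delta)$ so that
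\[
\cT\delta:=\delta\sK+\sum_{i=0}^8\xi_i(\delta)N_i
\]
belongs to $\cE$. This is possible because $N_0[x]>0$. To first order, the shifts $\xi(\delta)$ restore all means in the block after the input law is perturbed by $\delta$. The perturbation that remains in the output law is $\cT\delta$.

\begin{lemma}\label{lem:gain}
The block can be chosen so that $\cT$ has a real eigenvalue $\lambda$ with $|\lambda|>1$.
\end{lemma}

\begin{proof}
The idea is to compute $x^3$ in two ways and subtract. The two results cancel, but their responses to the shifts $\xi(\delta)$ do not.

Let $r=(b''')^2/(b''b'''')$ wherever $b''''\ne0$. The analytic function $b''$ is positive and tends to zero at $\pm\infty$. At its maximum, $b'''$ has a zero of some finite order $k\ge1$, so $r$ has a zero of order $k+1$. We can therefore choose $\alpha',\alpha''$ with $b''''\ne0$ at both and $r(\alpha')\ne r(\alpha'')$.

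For a step $\eta>0$, let the eight pairs $(\alpha_i,\tau_i)$ be $\{\alpha',\alpha''\}\times\{0,\eta,2\eta,3\eta\}$. For a scale $s>0$, define the $c_i$ by requiring, for all functions $\Phi$, that
\[
\sum_ic_i\Phi(\alpha_i,\tau_i)=s\{\nabla\Phi(\alpha')-\nabla\Phi(\alpha'')\},\qquad
\nabla\Phi(\alpha)=\frac{\sum_{l=0}^3(-1)^{3-l}\binom3l\Phi(\alpha,l\eta)}{\eta^3\,b''''(\alpha)}.
\]
For smooth $\Phi$, we have $\nabla\Phi(\alpha)=\partial_\tau^3\Phi(\alpha,0)/b''''(\alpha)+O(\eta)$. For $\Phi=b'(\alpha+\tau x)$ this is $x^3+O(\eta)$. Consequently
\[
\theta(x):=x+\sum_ic_i\phi_i(x)=x+O(s\eta).
\]

First let $m\to\infty$ with $s$ and $\eta$ fixed, and write $\dot f_\theta=\partial_\theta f_\theta$. At $v=0$, uniformly in $x$ and in total variation,
\[
\sK(x,\cdot)\to f_{\theta(x)},\qquad\partial_{v_0}\sK_v(x,\cdot)\to\dot f_{\theta(x)},\qquad\partial_{v_i}\sK_v(x,\cdot)\to c_ib''(\alpha_i+\tau_ix)\dot f_{\theta(x)}.
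\]
The first two limits follow from $\Var(\bar Y_i\mid X)\le1/m$. For the third, the derivative equals
\[
m\,\E\big[(\bar Y_i-\phi_i(x))f_{x+\sum_lc_l\bar Y_l}\mid X=x\big].
\]
Expanding $f$ around $\theta(x)$ gives the stated limit, with a remainder $O(m^{-1/2})$.

Next let $\eta\to0$. The kernel tends to $\sK^\circ(x,\cdot)=f_x$. The limiting kernels are contractions, so the stationary laws converge in both limits, finally to the stationary law $\pi^\circ$ of $\sK^\circ$. Apply the difference formula to
\[
\Phi(\alpha,\tau)=-\frac{b''(\alpha+\tau x)}{\pi[b''(\alpha+\tau\,\cdot)]}\;\delta[b'(\alpha+\tau\,\cdot)].
\]
With derivatives of $b$ evaluated at $\alpha$, the ratio and the last factor are, respectively,
\[
1+\tau\frac{b'''}{b''}(x-\pi[x])+O(\tau^2),\qquad\frac{\tau^2}2b'''\delta[x^2]+\frac{\tau^3}6b''''\delta[x^3]+O(\tau^4\|\delta\|).
\]
Hence $\nabla\Phi(\alpha)=-3r(\alpha)\delta[x^2](x-\pi[x])-\delta[x^3]+O(\eta\|\delta\|)$, uniformly in $x$ and $\pi$. With $c_*=3\{r(\alpha'')-r(\alpha')\}\ne0$, this gives
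\[
\sum_{i=1}^8\xi_i(\delta)c_ib''(\alpha_i+\tau_ix)=sc_*\delta[x^2](x-\pi[x])+O(s\eta\|\delta\|).
\]

Let $\Pi$ project measures of mass zero onto $\cE$ along $\int\dot f_x\,\pi^\circ(dx)$. We have shown that $\cT$ converges in operator norm, in the iterated limit, to
\[
\delta\mapsto\Pi(\delta\sK^\circ)+sc_*\delta[x^2]N_*,\qquad N_*=\Pi\int x\dot f_x\,\pi^\circ(dx).
\]
Here $\Pi$, $\sK^\circ$ and $N_*$ do not depend on $s$. Let $\psi=\psi_g$ for $g(y)=y^2$. Then
\[
N_*[x^2]=\pi^\circ[x\psi b'']-\frac{\pi^\circ[xb'']\;\pi^\circ[\psi b'']}{\pi^\circ[b'']}>0,
\]
because $\psi$ is strictly increasing by Lemma~\ref{lem:convex} and $\pi^\circ$ is nondegenerate. So the rank-one operator $\delta\mapsto c_*\delta[x^2]N_*$ has an isolated, algebraically simple, nonzero eigenvalue.

Given a small disc around such an eigenvalue, every operator close enough in norm has exactly one spectral point in the disc, and it is a simple eigenvalue \citep[Chapter IV, \S3.5]{K95}. For a real operator this eigenvalue is real, by conjugation. Apply this to $\cT/s$, choosing $s$ large, then $\eta$ small, then $m$ large.
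\end{proof}

Fix this block and a nonzero real $\delta$ with $\cT\delta=\lambda\delta$. The vector $\xi=\xi(\delta)$ is nonzero, since otherwise $\|\delta\sK\|=|\lambda|\|\delta\|>\|\delta\|$.

\emph{Step 1: the linearized chain.} Join blocks indexed by the integers $t\le0$, with the output of block $t-1$ as the input of block $t$. Block $t$ has shift $v_t\in[-1,1]^9$. By contraction, the chain has a unique law. Let $\mu_t(v)\in\R^9$ list the means of the output and of one node of each type in block $t$.

The function $\mu_t$ depends only on $v_{t'}$ for $t'\le t$, and it is continuous in the product topology. Its first and second partial derivatives are bounded uniformly in all indices and in $v$. Indeed, differentiation affects at most two blocks, and the remaining kernels have norm one. Let $H_k=\partial\mu_t/\partial v_{t-k}$ at $v=0$. By contraction, every input law is within $O(\sup_t|v_t|)$ of $\pi$. So for each fixed $k$,
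\begin{equation}\label{eq:H}
\partial\mu_t/\partial v_{t-k}\to H_k\quad\text{as }\sup_t|v_t|\to0,\text{ uniformly in }t.
\end{equation}

The matrix function $H(z)=\sum_{k\ge0}H_kz^k$ is analytic in the unit disc, and $H_0$ is triangular with positive diagonal. We may thus choose $\rho\in(1,|\lambda|)$ with $\det H\ne0$ on $|z|=1/\rho$. Let $\cU$ be the space of sequences $u=(u_t)_{t\le0}$ in $\R^9$ with $\|u\|=\sup_t\rho^{-t}|u_t|_\infty<\infty$. Define the bounded operator
\[
(Ju)_t=\sum_{k\ge0}H_ku_{t-k}.
\]

This operator has a bounded right inverse. To construct it, take the Laurent expansion $H(z)^{-1}=\sum_{k\in\mathbb Z}\tilde H_kz^k$ on $|z|=1/\rho$. Its coefficients are real and satisfy $\sum_k\|\tilde H_k\|\rho^{-k}<\infty$. Extend a sequence by zero to $t>0$, convolve it with $\tilde H$, and restrict the result to $t\le0$.

The sequence $\bar u_t=\lambda^t\xi$ belongs to $\cU$, and $J\bar u=0$. Indeed, $\sum_i\xi_iN_i=\lambda\delta-\delta\sK$. So the first-order change in the output law of block $t$ is the telescoping sum
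\[
\sum_{t'\le t}\lambda^{t'}(\lambda\delta-\delta\sK)\sK^{t-t'}=\lambda^{t+1}\delta,
\]
which has mean zero. The change in the mean of type $i$ is $\lambda^t(\delta[\phi_i]+\xi_iV_i)=0$.

\emph{Step 2: an exact solution.} Add two independent sources $A,A'\sim\nu$, and let them supply the shifts
\[
v_t=q(A+A')\mathbf 1+Au_t\quad(t<0),\qquad v_0=Au_0,
\]
where $|q|\le1/4$ and $\|u\|\le1/4$. The common weight $q$ will keep all edge weights away from zero. Define
\[
F_t(u,q)=\E[(A-A')\mu_t(v)].
\]
This lists the differences $\Cov(A,\cdot)-\Cov(A',\cdot)$ for the nodes of block $t$. By exchangeability, $F(0,q)=0$.

We have $\sum_{t'\le t}|u_{t'}|_\infty\le\rho^t\|u\|/(1-\rho^{-1})$. Together with the bounds on the partial derivatives, this shows that $F(\cdot,q)$ maps into $\cU$ and is differentiable, with $\|D_uF(u,q)-D_uF(0,q)\|=O(\|u\|)$ uniformly in $q$. By~\eqref{eq:H} and dominated convergence with weights $\rho^{-k}$, the operator $D_uF(0,q)$ tends in norm to $J'=\Var(A)J$ as $q\to0$.

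Let $\cR$ be a bounded right inverse of $J'$, and let $0<\eps\le1/(2\|\cR\|)$. For all small $q$, the map $F(\cdot,q)-J'$ vanishes at $0$ and is $\eps$-Lipschitz on a fixed ball around $0$. For small $\sigma>0$, consider
\[
y\mapsto y-F(\sigma\bar u+\cR y,q)=-\big(F(\cdot,q)-J'\big)(\sigma\bar u+\cR y).
\]
This is a contraction of the ball $\|y\|\le2\eps\sigma\|\bar u\|$. Its fixed point gives $u=\sigma\bar u+\cR y$ with $F(u,q)=0$ and $u_0=\sigma(\xi+O(\eps))$. Choose $\eps$ small, then $q>0$ small, then $\sigma$ small. We obtain
\[
F(u,q)=0,\qquad u_0\ne0,\qquad\|u\|\le q/2.
\]

\emph{Step 3: truncation.} Let $\ell=\lfloor(L-1)/4\rfloor$. Keep the blocks $-2\ell<t\le0$, and feed the first of them from a new source with law $\nu$. This is a GLDAG $P_\beta$ with $3+2\ell(8m+1)$ nodes. Its directed paths have at most $4\ell+1\le L$ nodes, and its in-degrees are at most $8m+3$. The weights from $A$ and $A'$ into blocks $t<0$ lie in $[q/2,3q/2]$. All other coefficients come from a finite set that does not depend on $L$. So $\beta\in\cB(W,W,a,d,L)$ for constants $W,a,d$ that depend only on $\nu$.

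Let $P_\gamma$ be obtained by exchanging the labels $A$ and $A'$. All univariate marginals are unchanged. The graphs differ, because some node of block $0$ has $A$ as a parent and none has $A'$. The only covariances that change are those between $A$ or $A'$ and a block node $X_j$, and they change by $|\E(A-A')X_j|$.

Suppose $X_j$ lies in a block $t>-\ell$. Given $(A,A')$, the input law of this block is within $2(1-c_0)^\ell$ of its law in the infinite chain, where $F_t=0$. So $|\E(A-A')X_j|\le2(1-c_0)^\ell$.

Suppose instead that $t\le-\ell$. In the truncated chain with $u=0$, the expectation vanishes by exchangeability. The bound on first derivatives holds for the truncated chain too, and gives $|\E(A-A')X_j|=O(\sum_{t'\le t}|u_{t'}|_\infty)=O(\rho^{-\ell})$. Both bounds are at most $Ce^{-cL}$. \qed

\end{document}
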